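\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,a4wide,times}

\def\eps{\varepsilon}
\def\OPT{\mathrm{OPT}}
\def\Ex{\mathbb{E}}
\def\Cover{\mathrm{Cover}}
\def\DC{\text{Dyadic-Cover}}
\def\UC{\text{Cascade-Cover}}
\def\Halve{\text{Halve}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}

\title{Derandomizing Online Covering on Finite Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In an online covering problem, a finite set system with costs is known in advance, demands arrive in an arbitrary order, and each demand must be covered on arrival by a set that is bought for good. Online Sum-Radii Clustering is such a problem, and on ternary hierarchical trees randomization lowers its competitive ratio from $\Theta(\log n)$ to $O(\log\log n)$. We bound the gain from randomization for every finite set system, with no restriction on running time. If some randomized algorithm is $R$-competitive on all demand sequences, then some deterministic algorithm is $\widetilde O(R^4)\log^2 n$-competitive on sequences of $n$ demands. If all sets have unit cost, there is also a deterministic algorithm with ratio $2^{\widetilde O(R)}$. Hence a class of unit-cost systems has bounded randomized ratio if and only if it has bounded deterministic ratio. Neither bound depends on the number of elements or sets. The key step shows that the integrality gap of every set of demands is $\widetilde O(R^3)$. The exponents $3$ and $4$ cannot be lowered below $2$, and the exponent of $\log n$ cannot be lowered below $1$. We also construct weighted systems with integrality gap $1$ and fractional competitive ratio $O(\log K)$ whose randomized ratio is $\Omega(K^2/\log^2 K)$.
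\end{abstract}

\section{Introduction}
\label{sec:intro}

In a covering problem, we choose sets of small total cost from a given family so that every demand lies in a chosen set. Many online problems arise by fixing the family. If the sets are the balls of a metric space, and a ball costs a fixed amount plus its radius, we get the Online Sum-Radii Clustering problem of Fotakis and Koutris \cite{FK14}. Unit balls of unit cost give Unit Covering \cite{CCFM04}. Geometric hitting set problems, and base station placement with arbitrary site and power costs, have the same form.

For each family, one would like to know how much an online algorithm gains by tossing coins. This is the question left open in \cite{FK14}, where Sum-Radii Clustering with $n$ demands is shown to have deterministic competitive ratio $\Theta(\log n)$ and fractional ratio $O(\log\log n)$. As that paper points out, the general deterministic algorithm for Online Set Cover is of little use there. It pays the logarithm of the number $N$ of \emph{possible} demands, and $N$ can be arbitrarily large compared with $n$.

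In this work, we study the question for all finite set systems at once, and we look for bounds that do not involve the size of the system. It is not clear a priori that such bounds exist. A random solution may cover each possible demand with overwhelming probability and still always miss some of them, and these are the ones that an adversary presents to a deterministic algorithm. We show that competitiveness on \emph{all} demand sequences strongly restricts this behavior.

\subsection{Previous Work}

Alon et al.\ \cite{AAABN09} gave a deterministic $O(\log m\log N)$-competitive algorithm for a known system with $m$ sets and $N$ elements. The first factor is the price of a fractional solution. The second is the price of rounding it with a potential function that has a term for every element. If each element lies in at most $f$ sets, the fractional ratio improves to $O(\log f)$ \cite{BN09}.

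For randomized algorithms with unlimited computation and unit costs, Korman \cite{Kor04} obtained a ratio of $O(\sqrt m\log m)$. Doron-Arad and Naor \cite{DN26} recently proved a lower bound of $\Omega(\sqrt m)$, using the system that has an element for every nonempty subfamily of the sets. Their adversary hides an optimal solution in a long list of candidates and shrinks the list at random. This is the work closest to ours, and we use its shrinking-list idea in Section~\ref{sec:gap}. Levin \cite{Lev26} then proved a lower bound of order $\log m\log N$, up to $\log\log$ factors, for a wide range of $m$ and $N$. These lower bounds concern systems designed to be hard.

Better rounding is known for some structured families. Meyerson \cite{Mey05} showed that Parking Permit with $K$ permit types has deterministic ratio $\Theta(K)$ and randomized ratio $\Theta(\log K)$. Fotakis and Koutris \cite{FK14} related Parking Permit to Sum-Radii Clustering in Hierarchically Well-Separated Trees (HSTs), and asked whether their fractional solution for general metrics can be rounded online with constant loss. Coester, Tudose, and Turoczy \cite{CTT26} gave a randomized rounding with constant loss for all laminar families. Bhore, Gupta, and Kumar \cite{BGK26} obtained a ratio of $O(\log m\log\log m)$ for systems of linear shallow-cell complexity.

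\subsection{Contribution}

Fix a finite set system with positive costs, known to the algorithm. Let $D$, $R$, and $F$ be its optimal deterministic, randomized, and fractional competitive ratios. These are taken over all demand sequences, with no additive constant and no limit on running time. Let $G$ be the largest integrality gap of the covering linear program over all sets of demands. We write $\widetilde O(\cdot)$ to hide powers of $\log(2R)$.

Our main result, proved in Sections~\ref{sec:weighted} and~\ref{sec:unit}, is a pair of derandomization theorems. For arbitrary costs, there is a deterministic algorithm whose competitive ratio on sequences of $n$ demands is
\begin{equation}\label{eq:main1}
 O\big(R^4\log^2(2R)\,\log^2(2n)\big)\,.
\end{equation}
For unit costs, the dependence on $n$ can be removed, at the price of an exponential dependence on $R$:
\begin{equation}\label{eq:main2}
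 D\ \leq\ 2^{O(R\log^2(2R))}\,.
\end{equation}
Moreover, for any class of finite unit-cost systems, the following are equivalent: $D$ is bounded; $R$ is bounded; $F$ and $G$ are both bounded. We are not aware of an earlier derandomization theorem for arbitrary set systems whose loss is independent of their size.

Both theorems rest on the inequality
\begin{equation}\label{eq:main3}
 G\ =\ O\big(R^3\log^2(2R)\big)\,,
\end{equation}
which we prove in Section~\ref{sec:gap}. It turns any integrality gap into a lower bound for randomized online algorithms \emph{on the same set system}. This is not a statement about algorithms that use the linear program. The algorithm may solve every offline instance exactly, and it is compared with the integral optimum. Given (\ref{eq:main3}), we derive (\ref{eq:main1}) and (\ref{eq:main2}) from two deterministic algorithms that use only $F$ and $G$. Their ratios are $FG(1+\log_2 n)^2$ for arbitrary costs and $(2FG)^{O(F\log(2F))}$ for unit costs.

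Section~\ref{sec:lower} contains the lower bounds. Known examples show that the exponent of $R$ in (\ref{eq:main1}) and (\ref{eq:main3}) must be at least $2$. Sum-Radii Clustering shows that the exponent of $\log n$ in (\ref{eq:main1}) must be at least $1$. So, apart from a polynomial in $R$, no covering problem gains more from randomization than the square of what Sum-Radii Clustering gains. We also give a negative answer to the rounding question of \cite{FK14} when the metric is replaced by the assumption of a small integrality gap. There are weighted systems with $G=1$, $F=O(\log K)$, and $R=\Omega(K^2/\log^2K)$.

\subsection{Other Related Work}

Ben-David et al.\ \cite{BBKTW94} showed that, for general online problems, an algorithm that is competitive against adaptive online adversaries can be derandomized at the cost of squaring its ratio. Our hypothesis concerns oblivious adversaries, for which no such general statement holds. For instance, paging with a cache of size $k$ has deterministic ratio $k$ and randomized ratio $\Theta(\log k)$ \cite{FKLMSY91}. For metrical task systems, the gain from randomization is at most exponential in every metric space \cite{BCR23}. Inequality~(\ref{eq:main2}) is a statement of the same kind for unit-cost covering.

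\section{Notation, Problem Definition, and Preliminaries}
\label{sec:model}

A \emph{covering system} consists of a finite nonempty universe $U$, a family $\cS$ of subsets with union $U$, and a cost $c_S>0$ for each $S\in\cS$. We let $c_{\min}$ be the smallest cost, and write $c(Q)=\sum_{S\in Q}c_S$ for $Q\subseteq\cS$. For $A\subseteq U$, we let $\OPT(A)$ be the least cost of a subfamily covering $A$, and we let $A-Q$ be the set of elements of $A$ not covered by $Q$.

For a vector $x\in\mathbb{R}_{\geq0}^{\cS}$, we write $c(x)=\sum_S c_Sx_S$ and $x(u)=\sum_{S\ni u}x_S$. We call $x$ a \emph{fractional cover} of $A$ if $x(u)\geq1$ for all $u\in A$.

\smallskip\noindent{\bf Online Covering.}
The system is known in advance. Demands $u_1,\ldots,u_n\in U$ are revealed in an arbitrary order, and $n$ is not known. After each demand, the algorithm may buy sets, and the sets bought so far must cover all demands seen so far. A \emph{fractional} algorithm deterministically maintains a fractional cover of these demands, whose coordinates never decrease. To \emph{present} a set $A\subseteq U$ means to reveal its elements in some fixed order.

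Sum-Radii Clustering in a finite metric space, with centers and radii fixed when clusters open, is the case where $\cS$ consists of the balls.

\smallskip\noindent{\bf Competitive Ratio.}
An algorithm is $\rho$-competitive if, on every demand sequence chosen independently of its coins, its expected cost is at most $\rho$ times the optimal integral cost. We let $D$, $R$, and $F$ be the least such $\rho$ for deterministic, randomized, and fractional algorithms. The probabilities with which a randomized algorithm has bought each set form a fractional algorithm, so
\[ 1\leq F\leq R\leq D\,. \]
We do not restrict running time. Some finiteness assumption is needed for our results.\footnote{Let the elements be the finite subsets of $[0,1]$, and let each $p\in[0,1]$ cover, at unit cost, the subsets that avoid $p$. A uniformly random $p$ almost surely serves a fixed sequence, while no deterministic algorithm is competitive.}

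\smallskip\noindent{\bf Integrality Gap.}
We let $G\geq1$ be the least number such that $\OPT(A)\leq G\,c(x)$ whenever $x$ is a fractional cover of $A\subseteq U$. For a vector $z\geq0$, we let $\Cover(z)$ be a cheapest subfamily covering $\{u\in U: z(u)\geq1\}$. Thus,
\begin{equation}\label{eq:cover}
 c(\Cover(z))\leq G\,c(z)\,.
\end{equation}
Note that $\Cover(z)$ covers all these elements, whether or not they have been demanded.

\smallskip\noindent{\bf Known Bounds.}
We use the following results only in Section~\ref{sec:lower}.

\begin{theorem}[\cite{BN09}]\label{thm:bn}
If every element lies in at most $f$ sets, where $f\geq2$, there is a fractional algorithm whose cost is $O(\log f)$ times the least cost of a fractional cover of the demands.
\end{theorem}

The elements of the \emph{tree system} $\mathcal{T}_K$ are the leaves of a complete ternary tree of height $K$. The leaves below a node of height $k$ form a set of cost $2^k$. This is Sum-Radii Clustering with opening cost $1$ and demands at the leaves of a strict ternary $2$-HST. The first part of the next theorem is the case $\alpha=2$ of the proof of \cite[Theorem~4]{FK14}. The second combines Theorem~\ref{thm:bn} with \cite[Lemma~2.1]{CTT26}, which rounds any fractional algorithm for a laminar family with an expected loss of $4$.

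\begin{theorem}[\cite{FK14,CTT26}]\label{thm:tree}
On $\mathcal{T}_K$, every deterministic algorithm has ratio $\Omega(K)$ on some sequence of at most $3^K$ demands, while $R=O(\log K)$.
\end{theorem}

The elements of the \emph{complete system} $\mathcal{K}_m$ are the nonempty subsets of $\{1,\ldots,m\}$. For each index $i$, the subsets containing $i$ form a set of unit cost.

\begin{theorem}[\cite{Kor04,DN26}]\label{thm:complete}
On $\mathcal{K}_m$, we have $R=O(\sqrt m\log m)$ and $R=\Omega(\sqrt m)$.
\end{theorem}

\section{Randomized Algorithms and the Integrality Gap}
\label{sec:gap}

In this section, we use a randomized online algorithm to round an offline fractional cover.

\begin{theorem}\label{thm:gap}
Every covering system satisfies $G=O(R^3\log^2(2R))$.
\end{theorem}

We run the algorithm on two kinds of input. The first is a search, in which a cheap set of demands is hidden in a shrinking list of independent candidates. Since the algorithm is competitive, it pays little in some round of the search. This implies that many independent outcomes of that round have a cheap common cover. The second input consists of that many independent searches, one after the other. Its optimal cost is small, so the algorithm pays little for one of them. Then the sets that it bought earlier make a \emph{fresh} search cheap. We keep these sets and repeat.

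Fix an $R$-competitive randomized algorithm $\cA$, and let
\[ k=\lceil 8R\rceil\,,\qquad r=\lceil\log_2(4R)\rceil\,,\qquad H=kr\,,\qquad \delta=k^{-2H}\,. \]
A \emph{near-copy} of $V\subseteq U$ is a random set $B\subseteq V$ with $\Pr[u\notin B]\leq\delta$ for every $u\in V$. Its \emph{weight} is $\Ex[\OPT(B)]$.

\smallskip\noindent{\bf The Search.}
Fix a near-copy $B$ of $V$, and let $B_1,\ldots,B_{k^H}$ be independent and distributed as $B$. We define
\[ A_i=B_1\cap B_2\cap\cdots\cap B_{k^{H-i}}\,,\qquad i=0,\ldots,H\,, \]
so that $A_0\subseteq A_1\subseteq\cdots\subseteq A_H=B_1$. We call $(A_0,\ldots,A_h)$ a \emph{search of depth $h$}.

Let $Q\subseteq\cS$. A \emph{policy for $(h,Q)$} is a sequence of functions $P_j=P_j(A_0,\ldots,A_j)\subseteq\cS$, for $0\leq j\leq h$, such that, with probability $1$, the family $Q\cup P_0\cup\cdots\cup P_j$ covers $A_j$ for each $j$. Its cost is $\sum_{j=0}^h\Ex[c(P_j)]$. We let $v(h,Q)$ be the least cost of such a policy. This value is nondecreasing in $h$, and $v(0,Q)=\Ex[\OPT(A_0-Q)]$.

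\begin{lemma}\label{lem:siblings}
Let $k\leq h\leq H$ and $Q\subseteq\cS$. There is an index $i$, with $h-k<i\leq h$, such that independent sets $A_i^1,\ldots,A_i^k$, each distributed as $A_i$, satisfy
\[ \Ex\big[\OPT\big((A_i^1\cup\cdots\cup A_i^k)-Q\big)\big]\leq 2\,v(h,Q)\,. \]
\end{lemma}

\begin{proof}
Take an optimal policy for $(h,Q)$. One of its last $k$ rounds, say round $i$, has $\Ex[c(P_i)]\leq v(h,Q)/k$. Note that $i\geq1$. We split $B_1,\ldots,B_{k^{H-i+1}}$ into $k$ consecutive blocks of equal length, and let $A_i^\ell$ be the intersection of the sets in block $\ell$. These $k$ intersections are independent and distributed as $A_i$.

Exchanging blocks $1$ and $\ell$ preserves the joint distribution of $B_1,\ldots,B_{k^H}$. It leaves $A_0,\ldots,A_{i-1}$ unchanged and replaces $A_i$ by $A_i^\ell$. Hence $(A_0,\ldots,A_{i-1},A_i^\ell)$ is distributed as a search of depth $i$. It follows that, with probability $1$, the family
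\[ P_0\cup\cdots\cup P_{i-1}\ \cup\ \bigcup_{\ell=1}^k P_i(A_0,\ldots,A_{i-1},A_i^\ell) \]
covers $A_i^\ell-Q$ for every $\ell$. Its expected cost is at most $v(h,Q)+k\,\Ex[c(P_i)]\leq2\,v(h,Q)$.
\qed\end{proof}

\begin{lemma}\label{lem:repeat}
Let $k\leq h\leq H$ and $Q\subseteq\cS$. There is a family $Q'\subseteq\cS$ with
\[ c(Q')\leq4R\,v(h,Q)\qquad\text{and}\qquad v(h-k,Q\cup Q')\leq v(h,Q)/2\,. \]
\end{lemma}

\begin{proof}
Let $v=v(h,Q)$, and let $i$ be given by Lemma~\ref{lem:siblings}. We now draw $k$ fully independent searches $(A_0^\ell,\ldots,A_i^\ell)$ of depth $i$. For $\ell=1,\ldots,k$ in turn, we present $A_0^\ell-Q,\ldots,A_i^\ell-Q$ to a single run of $\cA$. The set of all demands is $(A_i^1\cup\cdots\cup A_i^k)-Q$. By Lemma~\ref{lem:siblings}, the expected cost of $\cA$ is at most $2Rv$.

Choose $\ell$ so that the expected cost of $\cA$ during search $\ell$ is at most $2Rv/k$. Let $Q'$ be the random family that $\cA$ buys before this search, so that $\Ex[c(Q')]\leq2Rv$. We condition on all the coins of $\cA$ and on the first $\ell-1$ searches. Then $Q'$ is fixed, search $\ell$ keeps its distribution, and the purchases of $\cA$ during search $\ell$ form a policy for $(i,Q\cup Q')$. Therefore $\Ex[v(i,Q\cup Q')]\leq2Rv/k$, and some outcome of $Q'$ satisfies
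\[ c(Q')+k\,v(i,Q\cup Q')\leq4Rv\,. \]
The lemma follows from $k\geq8R$ and $i>h-k$.
\qed\end{proof}

\begin{lemma}\label{lem:halve-weight}
If $V$ has a near-copy of weight $w$, there is a family $Q$ with $c(Q)\leq8R^2w$ such that $V-Q$ has a near-copy of weight at most $w/2$.
\end{lemma}

\begin{proof}
We define the search from the given near-copy. If we present $A_0,\ldots,A_H$ to $\cA$, the set of all demands is $B_1$, so the expected cost is at most $Rw$. Fixing the coins of $\cA$ suitably gives $v(H,\emptyset)\leq Rw$.

We apply Lemma~\ref{lem:repeat} $r$ times, starting from $(H,\emptyset)$. Each application lowers the depth by $k$ and at least halves the value. We obtain a family $Q$ with
\[ c(Q)\leq4R\sum_{j\geq0}\frac{Rw}{2^j}=8R^2w\qquad\text{and}\qquad \Ex[\OPT(A_0-Q)]=v(0,Q)\leq\frac{Rw}{2^r}\leq\frac w4\,. \]
By the union bound, $\Pr[u\notin A_0]\leq k^H\delta=\sqrt\delta$ for every $u\in V$. So the union of two independent sets distributed as $A_0-Q$ is a near-copy of $V-Q$, and its weight is at most $w/2$.
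\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
Let $x$ be a fractional cover of $V$. We select each set $S$ independently with probability $\min\{1,x_S\ln(1/\delta)\}$. The elements of $V$ covered by the selected sets form a near-copy of $V$ of weight $w\leq c(x)\ln(1/\delta)$.

We apply Lemma~\ref{lem:halve-weight} repeatedly, each time to the elements not yet covered. A near-copy of a nonempty set has weight at least $(1-\delta)c_{\min}$, so nothing is left after finitely many steps. Hence
\[ \OPT(V)\leq16R^2w\leq32R^2\,kr\ln k\cdot c(x)=O(R^3\log^2(2R))\,c(x)\,, \]
as claimed.
\qed\end{proof}

\section{Lower Bounds on the Competitive Ratio of Online Covering}
\label{sec:lower}

Theorem~\ref{thm:gap} gives online lower bounds without the design of an adversary. We illustrate this with Unit Covering in Euclidean space, for which a lower bound of $d+1$ is known for deterministic algorithms \cite{DGT18}.

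\begin{corollary}\label{cor:unit-covering}
Every randomized online algorithm for covering points of $\mathbb{R}^d$ by Euclidean unit balls has competitive ratio $\Omega(d^{1/3}/\log^{2/3}d)$.
\end{corollary}

\begin{proof}
Consider the sphere of radius $1+\eps$ around the origin, and let $h=\sqrt{(1+\eps)^2-1}$. For a unit vector $a$, the unit ball centered at $ha$ contains every point $u$ of the sphere with $\langle u,a\rangle\geq h$. If $\eps>0$ is small enough and $a$ is uniformly random, this ball contains each point of the sphere with probability at least $1/3$.

Let $U$ be a finite subset of the sphere that is within distance $\eps/2$ of all its points, and let $\cS$ consist of the intersections of $U$ with unit balls. Then $U$ has a fractional cover of cost at most $3$. If $d$ unit balls covered $U$, then $d$ closed balls of diameter $2+\eps$ would cover the sphere. By the Lyusternik--Shnirelman theorem (see \cite{Mat03}), one of them would contain two antipodal points, which are at distance $2+2\eps$. This is impossible, so $G\geq(d+1)/3$, and we apply Theorem~\ref{thm:gap}.
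\qed\end{proof}

The two systems of Section~\ref{sec:model} show how far our bounds could be improved.

\begin{proposition}\label{prop:limits}
Let $a,b\geq0$ be constants. If every covering system has a deterministic algorithm with ratio $O(R^a\log^b(2n))$ on $n$ demands, then $a\geq2$ and $b\geq1$. If every covering system has $G=O(R^a)$, then $a\geq2$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:tree} gives $b\geq1$. On $\mathcal{K}_m$, the adversary of a deterministic algorithm can keep demanding the subset of indices not yet bought. This forces a cost of $m$ with at most $m$ demands, and one set covers them all. Furthermore, the subsets of size $\lceil m/2\rceil$ have a fractional cover of cost at most $2$, while an integral cover needs more than $m/2$ sets. Thus $G>m/4$. Both claims about $a$ now follow from Theorem~\ref{thm:complete}.
\qed\end{proof}

The system $\mathcal{K}_m$ also shows why $R$ has to refer to sequences of every length. On sequences of at most $m$ demands, independent randomized rounding has ratio $O(\log^2m)$, and yet the deterministic ratio is $m$.

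\subsection{A Lower Bound for Online Rounding}

The linear program for Sum-Radii Clustering has a constant integrality gap \cite{CP04} and a good online solution \cite{FK14}. We next show that these two properties alone do not give a comparably good randomized algorithm.

\begin{theorem}\label{thm:rounding-lb}
For every sufficiently large power of two $K$, there is a covering system with $G=1$ and $F=O(\log K)$ on which every randomized algorithm has ratio $\Omega(K^2/\log^2K)$. This holds already for sequences of optimal cost at most $2^{3K+2}c_{\min}$.
\end{theorem}

\begin{proof}
Let $f=K^5$ and $T=2^{3K+2}$, and let $X$ be a set of $T^3+T$ points. The universe $U$ consists of the $f$-element subsets of $X$. For $z\in[0,f]^X$ and $u\in U$, we write $\|z\|=\sum_pz_p$ and $z[u]=\sum_{p\in u}z_p$, and we say that $z$ \emph{serves} $u$ if $z[u]\geq f$. Every nonempty $S\subseteq U$ belongs to $\cS$, and $c_S$ is the least norm of a vector $z^S$ serving all of $S$. We may thus think of an algorithm as buying vectors, each of norm at least $f$.

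If $x$ is a fractional cover of $A$, then $\sum_Sx_Sz^S$, with its entries truncated at $f$, serves $A$ and has norm at most $c(x)$. Hence $G=1$. For a point $p$, the star $\{u:p\in u\}$ costs at most $f$, and each element lies in $f$ stars. If $z$ serves all demands, then $z/f$ is a fractional cover by stars of cost at most $\|z\|$. So Theorem~\ref{thm:bn}, applied to the stars, gives $F=O(\log K)$.

\smallskip\noindent{\em The input.}
Let $p_1,\ldots,p_T$ be a uniformly random sequence of distinct points. In step $t$, we reveal $p_t$ and present all $f$-element subsets of $\{p_1,\ldots,p_t\}$. The indicator vector of the $T$ points serves all demands, so the optimal cost is at most $T\leq Tc_{\min}$.

Let $\rho=\gamma K^2/\log_2^2K$, for a small constant $\gamma\in(0,1)$. We assume that some algorithm has expected cost at most $\rho T/3$, and derive a contradiction. Let $i(z)$ be the step in which a vector $z$ is bought. Given the history up to this step, the expected mass of $z$ on the points $p_s$ with $s>i(z)$ is at most $\|z\|/T^2$. The expected total of these masses is therefore at most $1/3$. By Markov's inequality, there is an outcome in which this total is at most $1$ and $\sum_z\|z\|\leq\rho T$. We fix such an outcome. It involves at most $T$ vectors.

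We identify $p_s$ with $s$, and set all entries of each $z$ outside $[1,i(z)]$ to zero. Then, for every $t$ and every $f$-element set $u\subseteq[1,t]$,
\begin{equation}\label{eq:served}
 z[u]\geq f-1\quad\text{for some $z$ with $i(z)\leq t$}\,.
\end{equation}

\noindent{\em A typical step.}
For $T/2<t\leq T$ and each of the $2K$ \emph{scales} $j=K+1,\ldots,3K$, let $I_j(t)$ be the set of integers in $(t-2^{j+1},t-2^j]$. These are disjoint subsets of $[1,t]$. Let $a_j(z,t)$ be the average of $z$ over $I_j(t)$, and let $\eps=1/50$. We put $b_j(z,t)=a_j(z,t)$ if $i(z)\leq t$ and $a_j(z,t)\geq\eps$, and $b_j(z,t)=0$ otherwise. If $b_j(z,t)>0$, then
\begin{equation}\label{eq:visible}
 0\leq t-i(z)<2^{j+1}\qquad\text{and}\qquad 2^j\leq\|z\|/\eps\,.
\end{equation}
We choose $t$ uniformly at random and make three estimates.

(a) Each point lies in $I_j(t)$ for at most $2^j$ values of $t$. For $t\geq i(z)$, only points of $(i(z)-2^{j+1},i(z)]$ contribute to $a_j(z,t)$. Hence $\sum_tb_j(z,t)\leq\min\{\|z\|,f2^{j+1}\}$. The scales with $f2^{j+1}\leq\|z\|$ contribute at most $2\|z\|$ in total. By (\ref{eq:visible}), at most $1+\log_2(2f/\eps)$ other scales contribute at all. Therefore $\Ex_t\big[\sum_z\sum_jb_j(z,t)\big]=O(\rho\log K)$.

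(b) Let $q=3\log_2K$, and suppose that $b_j(z,t)>0$ for more than $q$ scales. By (\ref{eq:visible}), the smallest such $j$ satisfies $0\leq t-i(z)<2^{j+1}\leq2^{1-q}\|z\|/\eps$. For a given $z$, this happens for at most $2^{1-q}\|z\|/\eps$ values of $t$. So it happens for some $z$ with probability at most $2^{2-q}\rho/\eps=O(1/K)$.

(c) Call a point $s$ \emph{marked} if $z_s\geq f/(8K)$ for some $z$. There are at most $8K\rho T/f\leq8T/K^2$ marked points, so the expected fraction of marked points in $I_j(t)$ is at most $16/K^2$. Thus the probability that more than half of some $I_j(t)$ is marked is $O(1/K)$.

For large $K$, we can therefore fix a step $t$ for which $\sum_z\sum_jb_j(z,t)=O(\rho\log K)$ and neither of the events in (b) and (c) occurs.

\smallskip\noindent{\em An unserved demand.}
Let $J$ consist of the $K$ scales with the smallest values of $\sum_zb_j(z,t)$. Each of these values is $O(\rho\log K/K)$. If $\gamma$ is small enough, every $z$ with $i(z)\leq t$ satisfies
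\[ \frac1K\sum_{j\in J}a_j(z,t)\ \leq\ \eps+\frac qK\cdot O\!\left(\frac{\rho\log K}{K}\right)\ \leq\ 2\eps\,. \]
For each $j\in J$, we take $2^{j-1}$ unmarked points of $I_j(t)$ and split them into $f/K$ equal parts. We choose one uniformly random point from each part, independently, and obtain an $f$-element set $u\subseteq[1,t]$. For every $z$ with $i(z)\leq t$, the value $z[u]$ is a sum of independent terms in $[0,f/(8K)]$, with
\[ \Ex\big[z[u]\big]\leq\frac fK\sum_{j\in J}2a_j(z,t)\leq4\eps f\leq\frac f{12}\,. \]
By the Chernoff bound, a sum $Y$ of independent terms in $[0,1]$ has $\Pr[Y\geq y]\leq2^{-y}$ for $y\geq6\,\Ex[Y]$. Thus $\Pr[z[u]\geq f/2]\leq2^{-4K}<1/T$. So some $u$ has $z[u]<f/2$ for all these $z$, which contradicts (\ref{eq:served}).
\qed\end{proof}

\section{A Deterministic Algorithm for Arbitrary Costs}
\label{sec:weighted}

In this section, we round a fractional algorithm deterministically, using only (\ref{eq:cover}). Rounding the whole fractional solution after every demand would be too expensive. We instead round its increments over dyadic intervals of time, as in the logarithmic method of Bentley and Saxe \cite{BS80}.

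\smallskip\noindent{\bf The Algorithm.}
For an integer $t\geq1$, let $\ell_t=1+\lfloor\log_2t\rfloor$, and let $t^-$ be $t$ minus the largest power of two that divides $t$. The algorithm $\DC$ simulates an $F$-competitive fractional algorithm $\cF$, starting from $x_0=0$. It ignores demands that are already covered. When the $t$-th uncovered demand arrives, it passes this demand to $\cF$, obtains the new fractional solution $x_t$, and buys
\[ \Cover\big(\ell_t\,(x_t-x_{t^-})\big)\,. \]

\noindent{\bf Competitive Analysis.}
For a demand sequence, we let $W$ be its optimal cost divided by $c_{\min}$.

\begin{theorem}\label{thm:dyadic}
$\DC$ covers every demand on arrival. Its ratio on a sequence of $n$ demands is at most $FG(1+\log_2n)^2$, and is also $O(FG\log^2(2FGW))$.
\end{theorem}

\begin{proof}
Let $u$ be the $t$-th uncovered demand. Let $t_0=t$ and $t_{i+1}=t_i^-$, until we reach $t_s=0$. Each step clears the lowest nonzero bit, so $s\leq\ell_t$, and $\ell_{t_i}=\ell_t$ for all $i<s$. Since
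\[ \sum_{i<s}(x_{t_i}-x_{t_{i+1}})(u)=x_t(u)\geq1\,, \]
one of the terms is at least $1/\ell_t$. The family bought at the corresponding step $t_i\leq t$ covers $u$.

Let $\tau\leq n$ be the number of demands passed to $\cF$. The intervals $(t^-,t]$ with $t\leq\tau$ have at most $\ell_\tau$ different lengths, and intervals of the same length are disjoint. By (\ref{eq:cover}), the total cost is at most
\[ G\,\ell_\tau\sum_{t=1}^\tau c(x_t-x_{t^-})\ \leq\ G\,\ell_\tau^2\,c(x_\tau)\ \leq\ FG\,\ell_\tau^2\,Wc_{\min}\,. \]
This proves the first bound. Each of the $\tau$ steps buys at least one set, so $\tau\leq FG\ell_\tau^2W$. As $\ell_\tau^2=O(\sqrt\tau)$, we get $\ell_\tau=O(\log(2FGW))$, which proves the second bound.
\qed\end{proof}

By Theorem~\ref{thm:rounding-lb}, the exponent $2$ in the second bound cannot be reduced, even for randomized algorithms. Combining Theorem~\ref{thm:dyadic} with Theorem~\ref{thm:gap} and $F\leq R$ gives the first of our two main results.

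\begin{theorem}\label{thm:main-weighted}
If a covering system has a randomized algorithm that is $R$-competitive on all demand sequences, then it has a deterministic algorithm whose ratio on $n$ demands is $O(R^4\log^2(2R)\log^2(2n))$. The same bound holds with $RW$ in place of $n$.
\end{theorem}

\section{A Deterministic Algorithm for Unit Costs}
\label{sec:unit}

In this section, every set has cost $1$, and we remove the dependence on the length of the sequence. The building block is a procedure $\Halve(M)$, where $M$ is a positive integer. It receives demands of optimal cost at most $M$, covers some of them, and forwards the others. We show that the forwarded demands have optimal cost at most $M/2$, so the procedures can be chained. A chain of procedures that pass on uncovered demands is also used in \cite{KMPS25}, for a different purpose.

\smallskip\noindent{\bf The Algorithm.}
Let $\cF$ be an $F$-competitive fractional algorithm. Let $L$ be the least positive integer with $L\geq2F(\ln L+3)$, so that $6\leq L=O(F\log(2F))$. We put
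\[ \lambda=\lceil FL^2\rceil\,,\qquad p=\frac1{4FG\lambda}\,,\qquad\theta=\frac{p^L}{L^3}\,. \]

$\Halve(M)$ stores some of its demands in a list $u_1,u_2,\ldots$\,. Let $x_t$ be the solution of $\cF$ on $u_1,\ldots,u_t$. Let $y_t$ be the \emph{expected} solution of $\cF$ on the random subsequence of $u_1,\ldots,u_t$ that keeps each demand independently with probability $p$. Both vectors are determined by the list and are nondecreasing in $t$, with $x_0=y_0=0$. When a demand $u$ arrives and $t-1$ demands are stored, the procedure follows the first rule that applies.
\begin{enumerate}
\item If the sets that it has bought cover $u$, it does nothing.
\item If $y_{t-1}(u)\geq1/2$, it forwards $u$.
\item Otherwise, it stores $u_t=u$. It defines a vector $\pi_t$ by $\pi_{t,S}=x_{t,S}/x_t(u_t)$ if $u_t\in S$, and $\pi_{t,S}=0$ otherwise. It then buys $\Cover(\pi_t/\theta)$.
\end{enumerate}
Since $c(\pi_t)=\pi_t(u_t)=1$, the purchase in rule~3 covers $u_t$ and costs at most $G/\theta$.

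The algorithm $\UC$ lets $M$ be the least power of two that is at least the optimal cost of the demands so far, including the current one. At the first demand, and whenever $M$ increases, it starts fresh procedures $\Halve(M),\Halve(M/2),\ldots,\Halve(1)$. Each new demand is given to the first of them, and each procedure forwards to the next.

\smallskip\noindent{\bf Competitive Analysis.}
We prove the following bound.

\begin{theorem}\label{thm:cascade}
On a unit-cost system, $\UC$ covers every demand on arrival, and its competitive ratio is at most $8\lambda G/\theta=(2FG)^{O(F\log(2F))}$.
\end{theorem}

The main task is to bound the length of the list. By rule~3, a stored demand shares little fractional mass with any earlier one. If the list is long, its demands can therefore be grouped into common sets in many different ways (Lemma~\ref{lem:groups}). Enough of these groups survive in a sparse random sample to make the sample cheap (Lemma~\ref{lem:sample}). On the other hand, rule~2 ensures that the sample is expensive for $\cF$ (Lemma~\ref{lem:halve}).

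In the next two lemmas, we suppose that the demands given to $\Halve(M)$ have optimal cost at most $M$, and that the list reaches length $\ell=\lambda M$.

\begin{lemma}\label{lem:groups}
There are weights $w_C\geq0$ on the $L$-element sets $C\subseteq\{1,\ldots,\ell\}$ with the following properties, where $d_t=\sum_{C\ni t}w_C$.
\begin{enumerate}
\item[(i)] If $w_C>0$, then a single set of $\cS$ contains $u_t$ for all $t\in C$.
\item[(ii)] We have $d_t\leq1$ for all $t$, and $\sum_t(1-d_t)\leq\ell/L$.
\item[(iii)] We have $\sum_{C\ni s,t}w_C\leq\theta$ for all $s\neq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the pairs $(S,\xi)$ with $S\in\cS$ and $0\leq\xi<x_{\ell,S}$, with Lebesgue measure on $\xi$. Their total measure is $c(x_\ell)\leq FM$. An index $t\leq\ell$ is \emph{present} at $(S,\xi)$ if $\pi_{t,S}>\xi$, which implies $u_t\in S$. Since $\pi_{t,S}\leq x_{t,S}\leq x_{\ell,S}$, each index is present on a set of pairs of measure exactly $1$.

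At each pair, we split the indices present, in increasing order, into groups of size $L$, leaving out fewer than $L$ of them. Let $w_C$ be the measure of the pairs at which $C$ is a group. Then (i) holds and $d_t\leq1$. The index $t$ is left out on a set of measure $1-d_t$, so $\sum_t(1-d_t)\leq LFM\leq\ell/L$.

Finally, let $s<t$. The pairs at which both are present have measure at most $\sum_{S\ni u_t}\pi_{s,S}=\pi_s(u_t)$. This is less than $\theta$, because otherwise $\Cover(\pi_s/\theta)$ would cover $u_t$, and $u_t$ would not have been stored.
\qed\end{proof}

\begin{lemma}\label{lem:sample}
Let $I$ contain each of $1,\ldots,\ell$ independently with probability $p$. Then
\[ \Ex\big[\OPT(\{u_t:t\in I\})\big]\leq\frac{p\ell}{2F}\,. \]
\end{lemma}

\begin{proof}
For $t\in I$, let
\[ Z_t=p^{1-L}\sum_{C:\ t\in C\subseteq I}w_C\,. \]
We condition on $t\in I$. Each $C\ni t$ is contained in $I$ with probability $p^{L-1}$, so $Z_t$ has mean $d_t$. The events $C\subseteq I$ and $C'\subseteq I$ are independent if $C\cap C'=\{t\}$, and have covariance at most $p^{L-1}$ otherwise. By (iii), the sets $C'\ni t$ that share another index with a given $C\ni t$ have total weight at most $L\theta$. Hence the variance of $Z_t$ is at most $p^{2-2L}\cdot p^{L-1}\cdot d_tL\theta\leq1/L^2$, and
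\begin{equation}\label{eq:deficit}
 \Ex\big[(1-Z_t)^+\ \big|\ t\in I\big]\leq1-d_t+1/L\,.
\end{equation}

Given $I$, we select each $C\subseteq I$ independently with probability $1-\exp(-p^{1-L}w_C\ln L)$. We cover each selected group with one set, using (i), and each remaining demand of the sample with a set of its own. Since $\sum_Cw_C\leq\ell/L$, the expected number of selected groups is at most
\[ \sum_Cp^L\cdot p^{1-L}w_C\ln L\ \leq\ \frac{p\ell\ln L}L\,. \]
Given $I$, an index $t\in I$ lies in no selected group with probability $L^{-Z_t}$. This is at most $1/L+(1-Z_t)^+$, by convexity for $Z_t\leq1$ and trivially for $Z_t>1$. By (\ref{eq:deficit}) and (ii), the expected number of remaining demands is at most $p\sum_t(2/L+1-d_t)\leq3p\ell/L$. So the expected cost of the cover is at most $p\ell(\ln L+3)/L\leq p\ell/(2F)$.
\qed\end{proof}

\begin{lemma}\label{lem:halve}
If the demands given to $\Halve(M)$ have optimal cost at most $M$, then the procedure pays at most $\lambda GM/\theta$, and the demands that it forwards have optimal cost at most $M/2$.
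\end{lemma}

\begin{proof}
Suppose that the list reaches length $\ell=\lambda M$. Since $\cF$ is $F$-competitive, Lemma~\ref{lem:sample} gives $c(y_\ell)\leq p\ell/2$. On the other hand, $u_t$ is sampled with probability $p$, independently of the solution $x$ of $\cF$ on the earlier part of the sample. If it is sampled, $\cF$ pays at least $1-x(u_t)$ to cover it. As $u_t$ was not forwarded,
\[ c(y_t)-c(y_{t-1})\geq p\,\big(1-y_{t-1}(u_t)\big)>p/2\,. \]
Summing over $t$ gives $c(y_\ell)>p\ell/2$, a contradiction.

So the list ends with some length $\tau<\lambda M$, which proves the bound on the cost. By rule~2 and monotonicity, $2y_\tau$ is a fractional cover of the forwarded demands. The optimal cost of a sample is at most its size, so $c(y_\tau)\leq Fp\tau$. Hence the forwarded demands have optimal cost at most $2GFp\lambda M=M/2$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:cascade}]
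Consider a period in which $M$ does not change. By Lemma~\ref{lem:halve} and induction, the demands that reach $\Halve(M/2^j)$ have optimal cost at most $M/2^j$. The demands forwarded by $\Halve(1)$ have optimal cost at most $1/2$, so there are none. Thus every demand is covered on arrival, and the period costs at most $2\lambda GM/\theta$. The values of $M$ are distinct powers of two, and the last is less than twice the optimal cost. Summing over the periods proves the theorem.
\qed\end{proof}

Substituting $F\leq R$ and Theorem~\ref{thm:gap} into Theorem~\ref{thm:cascade} gives our second main result.

\begin{theorem}\label{thm:main-unit}
Every unit-cost covering system satisfies $D\leq2^{O(R\log^2(2R))}$.
\end{theorem}

\begin{corollary}\label{cor:equivalence}
For any class of unit-cost covering systems, the following are equivalent: (a) $D$ is bounded; (b) $R$ is bounded; (c) both $F$ and $G$ are bounded.
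\end{corollary}

\begin{proof}
(a) implies (b) since $R\leq D$. (b) implies (c) by $F\leq R$ and Theorem~\ref{thm:gap}. (c) implies (a) by Theorem~\ref{thm:cascade}.
\qed\end{proof}

If all costs lie in $[1,\kappa]$, then setting them to $1$ changes each of $D$, $R$, $F$, and $G$ by a factor of at most $\kappa$. So the corollary also holds for classes in which the ratio of the largest to the smallest cost is bounded.

\section{Conclusions and Open Problems}

We have shown that, on any finite set system, a randomized algorithm that is $R$-competitive on all sequences bounds the integrality gap by a polynomial in $R$. It can then be replaced by a deterministic algorithm whose ratio is polynomial in $R$ and $\log n$ or, for unit costs, depends on $R$ alone. These results concern information rather than computation: our algorithms solve offline covering problems exactly, and we make no claim about their running time.

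The main question that we leave open is whether $D$ is bounded by a function of $R$ for arbitrary costs. By Theorem~\ref{thm:tree}, such a function would have to be at least exponential. For unit costs, we know no superpolynomial separation, and Theorem~\ref{thm:main-unit} might hold with a polynomial bound. It would also be interesting to find the best exponent of $R$ in Theorem~\ref{thm:gap}, which lies between $2$ and $3$, and the best exponent of $\log n$ in Theorem~\ref{thm:main-weighted}, which lies between $1$ and $2$. If the latter is $1$, then up to a polynomial in $R$, Sum-Radii Clustering gains as much from randomization as any covering problem.

\end{document}
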